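# The Memory Span of Abstract Options

Claude

*Autonomous unpublished manuscript*

## Abstract

The active options of a hierarchical agent persist over time, so a deep hierarchy of options is also a memory. We ask whether this memory can hold the agent's recent observations, as a frame stack does. We study the hierarchical option-critic architecture of Riemer, Liu and Tesauro in a continuing task with $m$ possible observations, where the agent must report the previous $k$. A deep enough hierarchy solves this task perfectly over any fixed horizon. In the long run, however, we prove that the smallest error rate with $N$ levels and arbitrarily many options is $\Theta(\min\{1,k/N+k/m\})$, for all but finitely many pairs $(m,k)$. With unlimited depth as well, the best average reward is still $e^{-\Theta(k/m)}$, up to a constant factor, for every $m\ge3$. The cause is the architecture's bottom-up termination rule. If higher options may interrupt lower ones, the error rate is at most $4k/N$ for every $m$. Three observations are therefore enough to separate the two rules exponentially.

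## 1 Introduction

In reinforcement learning (RL), *options* [1] represent behavior that lasts for many time steps, and the option-critic architecture [2] learns them by policy gradients. Riemer, Liu and Tesauro [3] extended this architecture to $N$ levels. Their hierarchy selects options from the top down and terminates them from the bottom up: an option is asked whether to terminate only after every option beneath it has done so. They chose this rule so that higher options last longer.

Because options last, they carry information about the past. The deep agents of [3] are given an LSTM in addition, and Atari agents are often given a stack of recent frames [4]. Could a large enough hierarchy keep the recent frames by itself? It has plenty of room, since each level can store an observation. The difficulty is that a finite hierarchy must eventually free its upper levels, and this discards what the lower levels hold.

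We determine the cost of doing so up to constant factors. One part of the cost decreases like $1/N$. The other part cannot be removed by adding levels or options, or by randomizing. It limits the memory span of every hierarchy to a constant multiple of the number of distinct observations. This second part disappears when the bottom-up rule is relaxed.

We first review related work and define the task. We then state three theorems, explain why they hold, and discuss their consequences. The proofs are in Appendix A.

## 2 Related Work

The closest work is by Steckelmacher et al. [5], who study options as memory in partially observable tasks. They show that a two-level agent cannot exactly alternate between two actions under a constant observation. They also show that options become as expressive as finite state controllers when initiation sets may depend on the previous option. Our lower bounds apply at every depth, are quantitative, and hold in a task where the observation changes at every step. Kutay, Eryilmaz and Shroff [6] bound the loss of controllers with a limited number of bits. Such bounds do not apply here, because we do not limit the number of options.

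Our work also relates to later analyses of the architecture. Shokrian Zini et al. [7] describe it as a tree with an upward and a downward pass at each step, and we adopt that description. Dharmavaram, Riemer and Bhatnagar [8] derive its average reward policy gradients. Interruption of options goes back to [1]. Liu and Jing [9] study it at arbitrary depth in Markov environments, where it lets an agent reconsider a choice. We find that it also changes what an agent can remember.

Our task resembles the Repeat Previous benchmark of POPGym [10]. The contrast between stacks and queues is classical [11], but it does not explain our separation, since the active options form a stack under both termination rules. The proofs borrow the mass transport principle [12], the level set method used for Cheeger inequalities [13], and Berger's power inequality [14]. We know of no earlier bound on the long-run reward of option hierarchies that is uniform in both depth and width.

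## 3 Problem Setting and Notation

**The hierarchical options framework** [3] with $N$ levels is described by a finite rooted tree whose leaves have depth $N-1$. A node at depth $\ell$ is a tuple of options $o^{1:\ell}$. We write $u\preceq v$ if $u$ is an ancestor of $v$ or equals $v$, and $u\prec v$ if also $u\ne v$. For each observation $x$, node $v$ has a termination probability $\beta(x,v)$, which is zero at the root. It also has a policy $\pi(\cdot\mid x,v)$ over its children, or over primitive actions if it is a leaf. The agent's only memory is its current leaf.

At step $t$ the agent holds a leaf $Z_{t-1}$ and observes $X_t$. The *ascent* begins by reaching $Z_{t-1}$. Having reached a node $v$, it goes on to reach the parent with probability $\beta(X_t,v)$, and otherwise stops. We call the stopping node $V_t$. The *descent* then follows the policies from $V_t$ to a leaf $Z_t$, which selects the action $A_t$. At time $0$ the descent starts from the root.

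A step with observation $y$ is a *$y$-step*. If it has reached $w$, it goes on to reach $u\preceq w$ with probability
$$p_y(w,u)=\prod_{u\prec v\preceq w}\beta(y,v).$$
Bottom-up termination has the following consequence, which we use throughout.

> **(P)** Given the past, and given that a $y$-step has reached $u$, the law of the rest of that step depends only on $y$ and $u$.

**The recall task** has $m\ge3$ observations and a window length $k\ge1$. Write $n=m-1$. The observation $X_0$ is uniform, and each later observation is uniform over the $n$ values that differ from the preceding one, independently of everything earlier. At time $t\ge k$ the reward is $1$ if $A_t=(X_{t-k},\dots,X_{t-1})$ and $0$ otherwise. A finite state controller that stores $k+1$ observations earns every reward.

Let $\rho$ be the long-run average expected reward of a hierarchy. Let $\rho_N(m,k)$ be the supremum of $\rho$ over all $N$ level hierarchies, with any finite number of options and any stochastic policies and termination functions.

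## 4 Remembering with Arbitrary Levels of Abstraction

### 4.1 The Optimal Error at N Hierarchical Levels

We begin with the tradeoff between depth and error.

**Theorem 1** (Hierarchical Recall Theorem). *For all $m\ge3$ and $N,k\ge1$,*
$$1-\rho_N(m,k)\le \frac{4k}{N}+\frac km .$$
*There are absolute constants $c>0$ and $K$ such that, whenever $\max\{m,k\}\ge K$,*
$$1-\rho_N(m,k)\ge c\min\Big\{1,\ \frac kN+\frac km\Big\}.$$

A proof is in Appendices A.1 and A.5. The hierarchy that attains the upper bound stores one observation per level. It reserves some observations as signals to clear levels, and it reserves more of them as it fills up. The term $k/m$ arises because at least one observation has to be reserved.

### 4.2 The Memory Span at Unlimited Depth

One might hope to avoid reserving an observation by clearing levels at rare random times. One might also try to gather the errors into short bursts, leaving long stretches of perfect recall. The next theorem rules out both ideas.

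**Theorem 2** (Memory Span Theorem). *There are absolute constants $c,C>0$ such that, for all $m\ge3$ and $k\ge1$,*
$$e^{-3k/m}\ \le\ \sup_N\rho_N(m,k)\ \le\ Ce^{-ck/m}.$$

A proof is in Appendices A.1 and A.5. For intuition, consider a deterministic hierarchy that is recording accurately. Each possible next observation would stop somewhere on the current branch. Call the deepest of these nodes a *barrier*. With probability at least $1/n$ the ascent stops exactly there, and the agent moves into the subtree below it.

The behavior of every observation at the barrier is already committed to reporting the present window. By (P), an ascent that later returns to the barrier behaves in the same way, so it reports a window that is out of date. A finite hierarchy must return to its barriers as often as it creates them. Most of the proof is needed to handle stochastic hierarchies, ascents that cross many barriers at once, and returns timed so that the old window happens to be correct.

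### 4.3 Relaxing Bottom-Up Termination

In a hierarchy *with interruption*, every active option samples its termination function at each step. The highest option that terminates is removed together with all options below it. Selection is unchanged.

**Theorem 3** (Interruption Theorem). *For all $m\ge3$ and $N,k\ge1$, some $N$ level hierarchy with interruption has average reward at least $1-4k/N$.*

A proof is in Appendix A.1. With interruption, a high option can end with small probability whatever the observation is. Under the bottom-up rule, the same event requires every lower option to terminate as well.

## 5 Consequences

**An exponential gap between termination rules.** Take $m=3$. A hierarchy with interruption and $400k$ levels earns at least $0.99$ per step. Every hierarchy with bottom-up termination earns at most $Ce^{-ck/3}$. The two architectures have the same parameters and differ only in how terminations are applied.

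**Old and recent observations.** Two levels suffice to remember the *first* observation forever, using options that never terminate. For large $m$, Theorem 1 shows that reporting the *previous* observation has error rate at least $c/m$ at every depth.

**Depth and width.** For $\max\{m,k\}\ge K$, a small error rate $\varepsilon$ requires $\Omega(k/\varepsilon)$ levels however many options are available. Once $N\ge m$, further levels improve the error rate by at most a constant factor.

**Episodic and continuing tasks.** A hierarchy that stores each observation at a new level makes no mistake until its levels run out. For any fixed horizon or discount factor, deep hierarchies therefore approach the optimal return. Theorem 2 shows that this gives no guarantee under the average reward objective of [8].

## 6 Conclusion

We have determined how well a hierarchy of options can retain its recent observations. Depth helps until it is comparable to the number of observations. Beyond that point, bottom-up termination imposes a limit that no choice of parameters can overcome. Interruption removes the limit.

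Our results concern representation and say nothing about the speed of learning. We have not computed the constants $c$, $C$ and $K$, and the lower bound in Theorem 1 leaves finitely many pairs $(m,k)$ open. It would be interesting to know which other observation processes impose a finite memory span.

## References

[1] R. Sutton, D. Precup and S. Singh. Between MDPs and semi-MDPs: A framework for temporal abstraction in reinforcement learning. *Artificial Intelligence* 112, 1999.

[2] P.-L. Bacon, J. Harb and D. Precup. The option-critic architecture. *AAAI*, 2017.

[3] M. Riemer, M. Liu and G. Tesauro. Learning abstract options. *NeurIPS*, 2018. arXiv:1810.11583.

[4] V. Mnih et al. Human-level control through deep reinforcement learning. *Nature* 518, 2015.

[5] D. Steckelmacher, D. Roijers, A. Harutyunyan, P. Vrancx, H. Plisnier and A. Nowé. Reinforcement learning in POMDPs with memoryless options and option-observation initiation sets. *AAAI*, 2018. arXiv:1708.06551.

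[6] E. Kutay, A. Eryilmaz and N. Shroff. Finite-memory control of POMDPs: Fundamental limits and efficient design. arXiv:2611.03414, 2026.

[7] M. Shokrian Zini, M. Pedramfar, M. Riemer, A. Moradipari and M. Liu. Coagent networks revisited. arXiv:2001.10474, 2020.

[8] A. Dharmavaram, M. Riemer and S. Bhatnagar. Hierarchical average reward policy gradient algorithms. arXiv:1911.08826, 2019.

[9] B. Liu and Y. Jing. On semi-Markov suboptimality in hierarchical reinforcement learning. arXiv:2610.05338, 2026.

[10] S. Morad, R. Kortvelesy, M. Bettini, S. Liwicki and A. Prorok. POPGym: Benchmarking partially observable reinforcement learning. *ICLR*, 2023.

[11] M. Li and P. Vitányi. Tape versus queue and stacks: The lower bounds. *Information and Computation* 78, 1988.

[12] R. Lyons and Y. Peres. *Probability on Trees and Networks*, Chapter 8. Cambridge University Press, 2016.

[13] G. Lawler and A. Sokal. Bounds on the $L^2$ spectrum for Markov chains and Markov processes: A generalization of Cheeger's inequality. *Transactions of the AMS* 309, 1988.

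[14] C. Pearcy. An elementary proof of the power inequality for the numerical radius. *Michigan Mathematical Journal* 13, 1966.

## A Derivation of the Recall, Memory Span and Interruption Theorems

### A.1 Hierarchies That Recall Well

The upper bounds on the error are trivial for $N=1$, so let $d=N-1\ge1$. The nodes are the words of at most $d$ observations. Every policy over options appends the current observation. A node whose last two letters agree is a *copy*, and copies always terminate. Any other node at depth $j\ge1$ terminates at step $t$ exactly when $j\ge d-s_t$, where $s_t\in\{0,\dots,d-1\}$ is specified below.

By induction, $Z_t$ consists of a *record*, which has no equal adjacent letters and ends in $X_t$, followed by repetitions of $X_t$. Let $h_t$ be the length of the record. If $h_{t-1}<d-s_t$, step $t$ appends $X_t$ to the record. Otherwise the step is a *pop*, and its ascent stops at depth $d-s_t-1$. In both cases
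$$h_t\le\min\{h_{t-1}+1,\ d-s_t\}.$$
The action reports the $k$ letters of the record that precede its last letter, if there are that many. It is correct unless one of the last $k$ steps was a pop. For $t\ge d$, the displayed inequality shows that a pop at time $t$ implies
$$s_{t-i}<s_t+i\qquad(1\le i<d).\tag{1}$$

**Upper bound in Theorem 1.** Set $s_t=s(X_t)$, where exactly $\lceil 2m/(l+2)\rceil$ observations have $s(x)\ge l$, for $0\le l<d$. Condition on $s_t=j$ and reveal the observations backwards in time. The reversed observation chain has the same transition law. If (1) holds for all indices below $i$, then $s(X_{t-i+1})<j+i$, so all observations with $s(x)\ge j+i$ are possible values of $X_{t-i}$. For $j+i<d$, condition (1) therefore holds at index $i$ with conditional probability at most $(j+i)/(j+i+2)$. Hence
$$\Pr(\text{pop}\mid s_t=j)\le\prod_{l=j+1}^{d-1}\frac{l}{l+2}=\frac{(j+1)(j+2)}{d(d+1)}.$$
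Summing by parts and using $\Pr(s_t\ge j)\le 2/(j+2)+1/m$ gives
$$\Pr(\text{pop})\le\sum_{j=0}^{d-1}\Pr(s_t\ge j)\frac{2(j+1)}{d(d+1)}\le\frac4N+\frac1m.\tag{2}$$
A union bound over $k$ steps proves the claim.

**Proof of Theorem 3.** Let the $s_t$ be independent of each other and of the observations, with $\Pr(s_t\ge l)=2/(l+2)$ for $0\le l<d$. A hierarchy with interruption realizes this process if each node at depth $j$ that is not a copy terminates with probability $\Pr(d-s_t=j\mid d-s_t\ge j)$. The same calculation gives (2) without the term $1/m$. ∎

**Lower bound in Theorem 2.** Set $s_t=d-1$ if $X_t=1$, and $s_t=0$ otherwise. By (1), a pop requires that $X_t=1$ or that the preceding $d-1$ observations all avoid $1$. The probability of the latter tends to zero with $d$. Thus $\sup_N\rho_N$ is at least the probability that $k$ consecutive observations avoid $1$. This is at least $(1-1/n)^k\ge e^{-k/(m-2)}\ge e^{-3k/m}$.

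### A.2 The Stationary Augmented Process

Fix a hierarchy with bottom-up termination. The pairs $(X_t,Z_t)$ form a finite Markov chain, so the time averages of their laws converge to a stationary law. From now on we use the corresponding stationary process, indexed by all integers. In this process $\rho=\Pr(A_k=(X_0,\dots,X_{k-1}))$. We attach an independent uniform random variable to each time, and let $\mathcal F_t$ be the full history through time $t$.

For $J\ge1$, write $W_t=(X_{t-J},\dots,X_{t-1})$. A *$J$-decoder* is a function $g$ that maps an observation and a leaf to a word of length $J$. A *slip* at time $t$ is the event $E_t=\{g(X_t,Z_t)\ne W_t\}$. Let $G_y(u,b)$ be the probability that a $y$-step which has reached $u$ produces a guess ending in the word $b$. By (P) this is well defined. It sums to one over the words $b$ of any fixed length $j\le J$.

Our first lemma says that a return to an old node is rarely correct.

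**Lemma 1.** *(a) Let $1\le j\le J$, and let the nodes $u\preceq w$ be determined by $\mathcal F_{t-j-1}$. Given $\mathcal F_{t-j-1}$, the probability that step $t$ reaches $w$ and $u$ without a slip is at most*
$$n^{-j-1}\sum_y p_y(w,u)\le mn^{-j-1}.$$
*(b) Let $u',u$ be determined by $\mathcal F_{t-3}$. Given $\mathcal F_{t-3}$, the probability that step $t-1$ reaches $u'$ and step $t$ reaches $u$, both without a slip, is at most $m/n^3$.*

*Proof.* In (a), each value $(b,y)$ of $((X_{t-j},\dots,X_{t-1}),X_t)$ has conditional probability at most $n^{-j-1}$. Given that value, the event has probability at most $p_y(w,u)G_y(u,b)$. Now sum over $b$ and $y$. In (b), the same reasoning gives $n^{-3}\sum_{a,b,y}G_b(u',a)G_y(u,b)=m/n^3$, where $a,b,y$ are single letters. ∎

Say that step $t+1$ *advances* if it does not reach $V_t$. An accurate hierarchy must advance often.

**Lemma 2.**
$$\Pr(\text{step }t+1\text{ advances}\mid\mathcal F_{t-1})\ge\frac{n-1}{2n}-\Pr(E_t\mid\mathcal F_{t-1})-\Pr(E_{t+1}\mid\mathcal F_{t-1}).$$

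*Proof.* Let $a=X_{t-1}$ and $z=Z_{t-1}$, and take letters $b,y$ with $a,b,y$ distinct. Let $e_b(v)$ be the probability that a $b$-ascent from $z$ stops at $v$. Put $p=p_y(z,v)$. Let $p'$ be the probability that a $y$-ascent reaches $v$ when it follows a $b$-descent from $v$. Since $G_y(v,a)+G_y(v,b)\le1$,
$$1-p'\ \ge\ p-pp'\ \ge\ p-p\,(1-G_y(v,a))-p'\,(1-G_y(v,b)).$$
Multiply by $e_b(v)/n^2$ and sum over $v,b,y$. The left side sums to at most the probability of advancing. The two subtracted terms sum to at most the conditional probabilities of $E_t$ and $E_{t+1}$, respectively.

It remains to sum the first term. The quantity $\sum_v e_b(v)p_y(z,v)$ is the probability that a $y$-ascent from $z$ stops at least as high as an independent $b$-ascent from $z$. Its values for $(b,y)$ and $(y,b)$ add up to at least one. So the first term sums to at least $n(n-1)/(2n^2)$. ∎

Next we show that recalling a long window is unlikely unless slips are rare throughout that window.

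**Lemma 3.** *For $1\le J\le k$ there is a $J$-decoder with $\rho^{2J}\le\mathbb E\,2^{-Y}$, where $Y$ is the number of slips at times $J,\dots,k$.*

*Proof.* Let $q_t(\omega)=\Pr(W_t=\omega\mid X_t,Z_t)$, and let $g$ choose a most probable word. Then $q_t(W_t)\le1/2$ on $E_t$. For $J\le t\le k$, let $\hat W_t$ be the part of $A_k$ that reports $W_t$, and put
$$R_t=\mathbf 1\{W_t=\hat W_t\}/q_t(W_t).$$
Let $\mathcal G_t$ be generated by $A_k$ and $(X_s,Z_s)_{t\le s\le k}$. By the Markov property, $W_t$ has law $q_t$ given $\mathcal G_t$. Hence $\mathbb E[R_t\mid\mathcal G_t]\le1$. Also $R_t$ is $\mathcal G_{t-J}$-measurable. Conditioning successively, starting from the earliest time, shows that the product of the $R_t$ over any residue class modulo $J$ has expectation at most one.

Let $\Gamma$ be the event that $A_k$ is correct, and let $Y_i$ count the slips in class $i$. We have shown that $\mathbb E[\mathbf 1_\Gamma2^{Y_i}]\le1$. By convexity, $\mathbb E[\mathbf 1_\Gamma2^{Y/J}]\le1$. The Cauchy–Schwarz and Jensen inequalities now give $\rho^2\le\mathbb E\,2^{-Y/J}\le(\mathbb E\,2^{-Y})^{1/J}$. ∎

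### A.3 Slips Forced by Limited Depth

**Lemma 4.** *Suppose $m\ge100N$. For any $1$-decoder, the probability $\varepsilon_k$ of at least one slip in $k$ consecutive steps is at least $\min\{1,k/N\}/108$.*

*Proof.* Let $L=8N$. Call a time $s$ *safe* if none of the steps $s+1,\dots,s+L$ reaches $V_s$. All of those steps then stop strictly below $V_s$. So among $L$ consecutive times, the safe times have stopping nodes of distinct depths. By stationarity, $\Pr(s\text{ is safe})\le N/L=1/8$.

Apply Lemma 2 to step $s+1$, and Lemma 1(a) with $u=w=V_s$ to the later steps. This gives
$$\frac18\ge\frac{n-1}{2n}-3\varepsilon_L-\frac{Lm}{n^2}\ge0.49-3\varepsilon_L-0.09.$$
Thus $\varepsilon_L\ge1/12$. Finally, $\varepsilon_L\le\lceil L/k\rceil\varepsilon_k\le9\max\{1,N/k\}\,\varepsilon_k$. ∎

### A.4 Slips Forced by Bottom-Up Termination

Let $\xi_t=(W_{t+1},Z_t)$. This is a finite stationary Markov chain, whose law we denote by $\mu$. The event $E_t$ is determined by $(\xi_{t-1},\xi_t)$. For a function $f\ge0$ on its states, write $f_t=f(\xi_t)$ and
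$$\mathcal D(f)=\mathbb E(f_1-f_0)^2+\mathbb E[f_0^2\mathbf 1_{E_1}].$$

**Proposition 5.** *In each of the following cases, $\mathcal D(f)\ge\lambda\,\mathbb Ef_0^2$ for every hierarchy, stationary law, $J$-decoder and $f\ge0$.*

*(I) $m\ge m_0$, $J=1$ and $\lambda=c_0/m$, for suitable absolute constants $m_0$ and $c_0>0$.*

*(II) $m\ge3$, for suitable $J$ and $\lambda>0$ that depend only on $m$.*

Taking $f=1$ bounds the rate of slips from below. Allowing every $f$ will show that slips cannot be confined to bursts.

*Proof.* Suppose that (I) or (II) fails. Then there is a sequence of examples with $\mathbb Ef_0^2=1$ and $\eta=\mathcal D(f)$ as in the corresponding row below. The last two columns define a time lag $r$ and a probability $\alpha$.

| Case | Observations | $J$ | $\eta$ | $r$ | $\alpha$ |
|---|---|---|---|---|---|
| (I) | $m\to\infty$ | $1$ | $o(1/m)$ | $3$ | $1/(10n)$ |
| (II) | $m$ fixed | $2r$ | $\le r^{-6}$ | $r\to\infty$ | $r^{-2}$ |

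All asymptotic notation refers to this sequence. In both cases, after discarding initial terms,
$$\alpha\le\frac1{10n},\qquad J\le2r,\qquad r\alpha\to0,\qquad r^3\eta=o(\alpha).$$

**Step 1: a region with few exits and few slips.** We find sets of states $S_0\subseteq S_1\subseteq S_2$, with $\sigma=\mu(S_0)>0$, such that
$$\mu(S_2\setminus S_0)=o(\sigma),\tag{3}$$
$$\Pr(\xi_0\in S_j,\ \xi_i\notin S_{j+1}\text{ for some }|i|\le4r)=o(\alpha\sigma)\qquad(j=0,1),\tag{4}$$
$$\Pr(\xi_0\in S_2,\ E_i\text{ occurs for some }|i|\le4r)=o(\alpha\sigma).\tag{5}$$

Choose positive $\theta\to0$ with $r^3\eta/\theta^2=o(\alpha)$. For $\zeta>0$ put $S_j=\{f>(1-\theta)^j\zeta\}$, and integrate each quantity against $2\zeta\,d\zeta$. We use $\mathbb E(f_i-f_0)^2\le i^2\eta$.

- The integral of $\mu(S_0)$ is $1$, and that of $\mu(S_2\setminus S_0)$ is $(1-\theta)^{-4}-1=o(1)$.
- The event in (4) requires $f_0-f_i>\theta f_0$ for some $i$. Its probability has integral $O(\sum_i\mathbb E[f_0^2\mathbf 1\{f_0-f_i>\theta f_0\}])=O(r^3\eta/\theta^2)$.
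- Since $f_0^2\le2f_{i-1}^2+2(f_0-f_{i-1})^2$, the probability in (5) has integral $O(r^3\eta)$.

Add $\mu(S_2\setminus S_0)$ to $\alpha^{-1}$ times the three probabilities in (4) and (5). This sum has integral $o(1)$. So for some $\zeta$ with $\mu(S_0)>0$ it is $o(\mu(S_0))$, which gives (3)–(5). From (3), (4) and stationarity we also get
$$\Pr\big(\{\xi_0\in S_j\}\,\triangle\,\{\xi_i\in S_{j'}\}\big)=o(\sigma)\qquad(|i|\le4r,\ 0\le j,j'\le2).\tag{6}$$

**Step 2: marking barriers.** Let $B_t$ be the highest node $u\preceq Z_{t-1}$ such that $p_y(Z_{t-1},u)\ge9/10$ for all $y\ne X_{t-1}$. By this choice, some possible observation stops at or below $B_t$ with probability more than $1/10$. Hence $\Pr(B_t\preceq V_t\mid\mathcal F_{t-1})\ge\alpha$.

Call $t$ *eligible* if $\xi_{t-1}\in S_0$ and $V_{t-1}\prec B_t$. This is determined by $\mathcal F_{t-1}$. Using the auxiliary uniform variable, declare an eligible time $t$ to be a *mark* on a subevent of $\{B_t\preceq V_t\}$ that has conditional probability exactly $\alpha$ given $\mathcal F_{t-1}$. The *rate* of a class of marks is the probability that a given time belongs to it. Let $\nu$ be the rate of all marks.

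Since $n\ge2$, Lemma 2 with (5) and (6) gives
$$\Pr(\xi_{t-1}\in S_0,\ \text{step }t\text{ advances})\ge(1/4-o(1))\sigma.$$
If $\xi_{t-1}\in S_0$ and $t$ is not eligible, then $B_t\preceq V_{t-1}$, and step $t$ advances with conditional probability at most $1/10$. So $t$ is eligible with probability at least $(3/20-o(1))\sigma$, and eventually
$$\alpha\sigma/10\le\nu\le\alpha\sigma.\tag{7}$$
We will reach a contradiction by showing that $\nu=o(\alpha\sigma)$.

A mark $t$ *dies* at the first step $\tau_t>t$ that reaches $B_t$. It is *alive* at the times $s$ with $t\le s<\tau_t$, and at these times $B_t\preceq V_s$. Therefore, for marks $s<t$,
$$s\text{ alive at }t-1\quad\Longrightarrow\quad B_s\preceq V_{t-1}\prec B_t\ \text{ and }\ \tau_t\le\tau_s.\tag{8}$$
In particular, at most $N$ marks are alive at once. By stationarity, every mark dies almost surely.

We use mass transport in the following form. If marks are sent to times by a shift-invariant rule, then
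$$\sum_i\Pr(0\text{ is sent to }i)=\sum_i\Pr(-i\text{ is sent to }0).$$
For example, the expected number of deaths at a given step is $\nu$.

Let $M_t$ be the latest mark alive at time $t$, and let $D_t=B_{M_t}$. Both are determined by $\mathcal F_t$. If no mark is alive, we set $M_t=\varnothing$ and say that no step reaches $D_t$. A change in $M_t$ requires a new mark or a death, so
$$\Pr(M_t\ne M_{t-1})\le2\nu.\tag{9}$$

**Step 3: old barriers are rarely reached.** Write $\Pr'(\cdot)=\Pr(\,\cdot\cap\{\xi_0\in S_2\})$. We claim that
$$\Pr{}'(\text{one of the steps }r,\dots,2r\text{ reaches }D_0)=o(\alpha\sigma).\tag{10}$$
In case (II), Lemma 1(a) with $j=r-1$, together with (5), bounds the left side by $(r+1)m2^{-r}\mu(S_2)+o(\alpha\sigma)$. This is enough.

In case (I) the same argument gives only $O(\alpha\sigma)$, so we refine it. Fix $\delta\in(0,1)$. When $M_t\ne\varnothing$, let $U_t$ be the deepest node $w$ with
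$$D_t\preceq w\preceq Z_t\qquad\text{and}\qquad\sum_yp_y(w,D_t)\ge\delta m.$$
The sum equals $m$ at $w=D_t$ and does not increase with depth. Let $I_t$ be the event that $M_{t-1}\ne\varnothing$ and step $t$ reaches $U_{t-1}$. We first show that $\Pr'(I_1)=o(\sigma)$.

If $M_1=M_0\ne\varnothing$ and $I_1$ fails, then step $1$ retains the active child of $U_0$, so $U_1=U_0$. Thus $I_2\setminus I_1$ implies that $M_1\ne M_0$ or that step $2$ reaches $U_0$. By (9), (5) and Lemma 1(a), $\Pr'(I_2\setminus I_1)=o(\sigma)$. Stationarity and (6) give $\Pr'(I_1)=\Pr'(I_2)+o(\sigma)$. It follows that $\Pr'(I_1\setminus I_2)=o(\sigma)$.

On the other hand, when $M_1\ne\varnothing$ we have $1-p_y(Z_1,U_1)\ge p_y(U_1,D_1)-p_y(Z_1,D_1)$. Averaging over $y\ne X_1$ gives
$$\Pr(I_2^c\mid\mathcal F_1)\ge\frac{\delta m-1}{n}-\Pr(\text{step }2\text{ reaches }D_1\mid\mathcal F_1).$$
The last term has expectation at most $\nu$. Integrating over $\{\xi_0\in S_2,\ M_1\ne\varnothing\}\cap I_1$ and using (9) yields
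$$(\delta-o(1))\big(\Pr{}'(I_1)-2\nu\big)\le\Pr{}'(I_1\setminus I_2)+\nu.$$
So $\Pr'(I_1)=o(\sigma)$.

Now fix $i\in\{3,\dots,6\}$ and suppose that step $i$ reaches $D_0$. By (5), we may assume that steps $1,\dots,i$ have no slips. One of these steps must reach $U_0$. Let $j$ be the first. There are three possibilities.

- **$j\le i-2$.** The event that one of the steps $1,\dots,i-2$ reaches $U_0$ lies in $\mathcal F_{i-2}$. Its $\Pr'$-measure is $o(\sigma)$, by the bound on $I_1$, Lemma 1(a) and (5). Applying Lemma 1(a) to step $i$ contributes a further factor $m/n^2=O(\alpha)$.
- **$j=i-1$.** Lemma 1(b) gives the bound $\mu(S_2)m/n^3=o(\alpha\sigma)$.
- **$j=i$.** Then $U_0$ is not a leaf, and its child $w\preceq Z_0$ is still active at time $i-1$. Step $i$ reaches both $w$ and $D_0$, and $\sum_yp_y(w,D_0)<\delta m$. Lemma 1(a) gives the bound $\mu(S_2)\delta m/n^2=(10\delta+o(1))\alpha\sigma$.

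Since $\delta$ was arbitrary, (10) follows.

**Step 4: a returning step behaves like an earlier one.** Call $t$ *regular* if $M_{t-r-1}=M_{t-1}$. This is determined by $\mathcal F_{t-1}$. By (9), irregular marks have rate at most $2r\nu\alpha=o(\alpha\sigma)$.

Fix $t$ and put $D^*=D_{t-r-1}$. For a word $\omega$, call step $s$ *$\omega$-good* if all of the following hold:

- $g(X_s,Z_s)=\omega$;
- $\xi_{s+J}\in S_1$;
- none of the steps $s,\dots,s+r-1$ reaches $D^*$.

By (4), (5) and (10), with (10) started at time $t-r-1$,
$$\Pr(\xi_{s-1}\in S_0,\ \text{step }s\text{ is not }W_s\text{-good})=o(\alpha\sigma)\qquad(s=t-1,\ t).\tag{11}$$

Let $a=X_{t-1}$. Put $\omega_y=W_t$ for $y\ne a$, and $\omega_a=W_{t-1}$. Call a mark $t$ *good* if it is regular and step $\tau_t$ is $\omega_y$-good, where $y=X_{\tau_t}$. We claim that
$$\text{marks that are not good have rate }o(\alpha\sigma).\tag{12}$$

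For a node $u\succ D^*$, or any node $u$ if $D^*$ is undefined, let $H_y(u)$ be the probability that a $y$-step which has reached $u$ is not $\omega_y$-good. The observations in $\xi_{s+J}$ all come after time $s$. So by (P), $H_y(u)$ depends only on $y$, $u$, $\omega_y$ and $D^*$, whenever the step occurs.

Suppose $t$ is eligible and regular. If $D^*$ is defined, its mark survived step $t-1$, so $D^*\prec V_{t-1}\prec B_t$. For a mark $t$, whether $\tau_t=s$ is decided by $\mathcal F_{s-1}$ and by whether step $s$ reaches $B_t$. Hence, given $\mathcal F_{t-1}$, the probability that $t$ is a mark and is not good is at most $\alpha\max_yH_y(B_t)$. We bound this maximum in two parts.

For $y\ne a$, the definition of $B_t$ gives
$$\alpha H_y(B_t)\le\tfrac1n\,p_y(Z_{t-1},B_t)H_y(B_t)\le\Pr(\text{step }t\text{ is not }W_t\text{-good}\mid\mathcal F_{t-1}).$$
The right side does not depend on $y$. By (11), its integral over eligible $t$ is $o(\alpha\sigma)$.

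For $y=a$, we compare with step $t-1$, whose descent passed through $B_t$. Starting from $\mathcal F_{t-2}$, reveal $X_{t-1}$, then the termination decisions of that step one at a time, and then its selections one at a time. The conditional probabilities that step $t-1$ is not $W_{t-1}$-good form a martingale. Let $L^*\le1$ be its maximum.

When the ascent reaches $V_{t-1}$, the martingale equals $H_a(V_{t-1})$. When the descent selects a node $w$ with $V_{t-1}\prec w\preceq B_t$, it equals the probability that an $a$-step which stops at $w$ is not $W_{t-1}$-good. An $a$-step that has reached $B_t$ either stops at one of these nodes $w$ or reaches $V_{t-1}$. So $H_a(B_t)$ is a convex combination of values taken by the martingale, and $H_a(B_t)\le L^*$.

Doob's $L^2$ maximal inequality and (11) give
$$\mathbb E\big[\mathbf 1\{\xi_{t-2}\in S_0\}(L^*)^2\big]\le4\Pr(\xi_{t-2}\in S_0,\ \text{step }t-1\text{ is not }W_{t-1}\text{-good})=o(\sigma).$$
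By Cauchy–Schwarz and (6), $\alpha\,\mathbb E[\mathbf 1\{\xi_{t-1}\in S_0\}L^*]=o(\alpha\sigma)$. This proves (12).

**Step 5: counting the good marks.** Let $s$ be a good mark and write $\tau=\tau_s$. We divide such marks into three classes.

*(i) $\tau<s+r$.* By (5), those with a slip at $\tau$ have rate $o(\alpha\sigma)$. For the others, goodness implies either that $W_\tau=W_s$, or that $W_\tau=W_{s-1}$ and $X_\tau=X_{s-1}$. The second alternative gives $W_{\tau+1}=W_s$. Either way, $W_{s+i}=W_s$ for some $1\le i\le r$.

In case (I), this says that $X_{s+i-1}=X_{s-1}$. It is impossible for $i=1$, and has probability at most $1/n$ given $\mathcal F_s$ for $i=2,3$. The rate is at most $2\nu/n=o(\alpha\sigma)$.

In case (II), it implies $X_l=X_{l-i}$ for all $s-r\le l\le s-1$. For each $i$, this event lies in $\mathcal F_{s-1}$ and has probability at most $2^{-r}$ given $\mathcal F_{s-r-1}$. By (6), the rate is at most $\alpha(r2^{-r}\sigma+o(\sigma))=o(\alpha\sigma)$.

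*(ii) $\tau\ge s+r$ and $M_{\tau-r}=s$.* At most one such mark dies at any step, and goodness gives $\xi_{\tau+J}\in S_1$. By mass transport, the rate is at most
$$\Pr(\xi_{r+J}\in S_1,\ \text{step }r\text{ reaches }D_0).$$
This is $o(\alpha\sigma)$ by (4) and (10).

*(iii) $\tau\ge s+r$ and $M_{\tau-r}\ne s$.* Since $s$ is alive at time $\tau-r$, some later mark is alive then too. Let $t$ be the earliest of these later marks. By (8), any mark between $s$ and $t$ that is alive at $t-1$ would also be alive at $\tau-r$. So there is none, and $M_{t-1}=s$.

Again by (8), $\tau-r<\tau_t\le\tau$. Thus one of the steps $\tau_t,\dots,\tau_t+r-1$ reaches $B_s$. If $t$ is regular, then $B_s=D_{t-r-1}$. Regular or not, $t$ is therefore not good. The map $s\mapsto t$ is injective because $s=M_{t-1}$. By mass transport and (12), this class has rate $o(\alpha\sigma)$.

The three classes and (12) give $\nu=o(\alpha\sigma)$, contradicting (7). ∎

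### A.5 Proof of the Memory Span and Hierarchical Recall Theorems

The numerical radius of an operator $T$ on a complex Hilbert space is $w(T)=\sup_{\|f\|=1}|\langle f,Tf\rangle|$. Berger's inequality [14] states that $w(T^j)\le w(T)^j$ for every positive integer $j$.

Take $J$ and $\lambda$ from Proposition 5, assume $k\ge J$, and take the decoder from Lemma 3. On $L^2(\mu)$, define
$$Tf(\xi)=\mathbb E\big[(1-\tfrac12\mathbf 1_{E_1})f(\xi_1)\mid\xi_0=\xi\big].$$
For $f\ge0$, stationarity gives
$$\|f\|^2-\langle f,Tf\rangle=\tfrac12\,\mathbb E\big[(f_1-f_0)^2+f_0f_1\mathbf 1_{E_1}\big]\ge\tfrac15\mathcal D(f).$$
The inequality holds pointwise, because $(f_1-f_0)^2+f_0f_1$ is at least $(f_1-f_0)^2$ and at least $\frac34f_0^2$. For complex $f$ we have $|\langle f,Tf\rangle|\le\langle|f|,T|f|\rangle$. Proposition 5 therefore gives $w(T)\le1-\lambda/5$. By Lemma 3 and Berger's inequality,
$$\rho^{2J}\le\mathbb E\,2^{-Y}=\langle1,T^{k-J+1}1\rangle\le e^{-\lambda(k-J+1)/5}.\tag{13}$$

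**Upper bound in Theorem 2.** For $m\ge m_0$, case (I) and (13) give
$$\rho\le e^{-c_0k/(10m)}.\tag{14}$$
For each of the finitely many smaller $m$, case (II) and (13) give exponential decay in $k$, uniformly over hierarchies. Choosing $c$ small enough and $C$ large enough covers all $m\ge3$ and $k\ge1$. ∎

**Lower bound in Theorem 1.** First let $m\ge m_0$. By (14), $1-\rho\ge c_1\min\{1,k/m\}$ for an absolute constant $c_1>0$. If $m<100N$, then $k/N<100k/m$, and this bound suffices.

If $m\ge100N$, Lemma 3 with $J=1$ gives $\rho^2\le1-\varepsilon_k/2$. By Lemma 4,
$$1-\rho\ge\varepsilon_k/4\ge\min\{1,k/N\}/432.$$
This suffices because $k/m\le k/N$.

Finally, by Theorem 2 we can choose $K\ge m_0$ so large that $\rho\le1/2$ whenever $m<m_0$ and $k\ge K$. This covers the remaining pairs with $\max\{m,k\}\ge K$. ∎
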